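# Learning Partitions with Unboundedly Many Classes, and the Limits of the Product Space Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partition can be learned from equivalence constraints by learning its "same class" function on pairs of points. Bar-Hillel and Weinshall justified this reduction for a fixed number of classes. We ask which families of partitions are learnable when the number of classes is unbounded, and the error is the mass of misclassified points after the best renaming of classes. The VC dimension $d$ of the pair functions no longer decides this, and even a family of two partitions may be unlearnable.

We define the *width* $w$ of a family, and show that a family is learnable iff $d$ and $w$ are finite. For $\Phi=d+\sqrt w$, the sample complexity lies between $\Phi/\varepsilon$ and $\Phi^{3/2}/\varepsilon$, up to logarithms. No notion of dimension can narrow this range: the sample complexity of a single family can jump from about $k$ to $k^{3/2}$ between two arbitrarily close accuracies. Finally, agnostic learnability is strictly stronger than learnability. It is characterized by $d$ and the number $s$ of classes in which two members can differ, and at any fixed small accuracy its sample complexity is $d+s$ up to logarithms.

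## 1 Introduction

An unlabeled partition says which points belong together, and gives the classes no names. Its natural training data are equivalence constraints, which tell whether two points share a class. A hypothesis can be scored in two ways. The product space error $e_{pr}$ is the probability of a wrong answer on a random pair. The original space error $e_o$ is the probability that a random point is misclassified, after the classes of the hypothesis are optimally matched to those of the target.

Bar-Hillel and Weinshall [2] related the two problems for partitions into $M$ classes. They proved that $e_o\le\sqrt{2Me_{pr}}$. They also showed that the VC dimension $d$ of the pair functions and the Natarajan dimension of the labeled family bound each other, with factors depending on $M$. For fixed $M$, learnability is therefore decided by $d$, and $\tilde O(dM/\varepsilon^2)$ examples suffice. Here and below a tilde hides logarithmic factors.

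Equivalence constraints are especially useful when the classes are too numerous to name, as when records or faces are grouped by identity. It is thus natural to ask what takes the place of $M$. Some parameter must. Let one partition split the integers into singletons, and another into consecutive pairs. Under the uniform distribution on $2m$ points their distance $e_o$ is $\frac12$. Yet they look the same until the sample contains a whole pair, which takes about $\sqrt m$ draws. Since $m$ is arbitrary, this family of two hypotheses is unlearnable.

To our knowledge this question has not been studied. The two errors are compared further in [13], and generalization bounds for $e_o$ with a fixed number of clusters appear in [1]. Learning under losses on pairs is studied in [12], and characterized in [8] for samples in which all pairs are labeled. Labeled multiclass learning with infinitely many labels is characterized by the DS dimension [6]; see [7, 14] for its sample complexity. In all these settings every finite family is learnable. One could also close the family under renaming and use the theory of symmetric classes [9]. The names must then be learned too, and a single partition into $M$ classes already gives Natarajan dimension at least $\lfloor M/2\rfloor$.

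In Section 2.1 we define the *width* $w$, which counts the mutually unrelated pairs on which two members of the family can disagree. In Section 2.2 we show that it is the right replacement for $M$:

$$e_o\le\sqrt{6w\,e_{pr}},$$

and for every family this is tight up to the constant. In Section 2.3 we consider a sample on which all equivalence constraints are given. The required sample size $n(\varepsilon)$ satisfies

$$\tilde\Omega\Big(\frac{d+\sqrt w}{\varepsilon}\Big)\le n(\varepsilon)\le\tilde O\Big(\frac{d+\sqrt{dw}}{\varepsilon}\Big).$$

This characterizes learnability. Since $w<M$, it also improves the bound above for $M$ classes to $\tilde O((d+\sqrt{dM})/\varepsilon)$.

In Section 2.4 we show that the gap between the two bounds is inherent. Passing from coarse accuracy to fine accuracy can raise the sample size to the power $3/2$, and to no higher power. In binary classification, by contrast, $\varepsilon n(\varepsilon)$ stays within constant factors of the VC dimension [11].

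In Section 3 the constraints may come from an arbitrary noisy source. For labeled multiclass learning, this agnostic problem is solvable whenever the noiseless one is [10]. For partitions the implication fails, as it does in distribution learning [3]. If $s$ is the largest number of classes in which two members differ, the agnostic sample complexity satisfies

$$\tilde\Omega\Big(\frac{d+s}{\varepsilon}\Big)\le n_{ag}(\varepsilon)\le\tilde O\Big(\frac d{\varepsilon^2}+\frac s{\varepsilon^3}\Big).$$

## 2 From the number of classes to the width

Section 2.1 sets up the problem and Section 2.2 compares the two errors. Section 2.3 characterizes learnability, and Section 2.4 examines the dependence on accuracy.

### 2.1 PAC framework for unlabeled partitions

We use the following notation:

- $X$ is a countable input space, and $D$ is a distribution on it.
- A partition $h$ is a set of disjoint nonempty classes covering $X$, possibly infinitely many. A *labeling* of $h$ is a map $X\to\mathbb N$ whose nonempty level sets are these classes.
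- $\bar h(x,y)$ is $1$ if $x,y$ share a class of $h$, and $0$ otherwise.
- $\mathcal H$ is a family of at least two partitions, and $d$ is the VC dimension of $\{\bar h:h\in\mathcal H\}$.
- A *conflict* of $h$ and $c$ is a pair $\{x,y\}$ with $\bar h(x,y)\ne\bar c(x,y)$.
- $e_{pr}(h,c)=D\times D(\bar h\ne\bar c)$.
- $e_o(h,c)=\inf D(h'\ne c')$, over all labelings $h'$ of $h$ and $c'$ of $c$.

The set where two labelings differ meets every conflict. Conversely, if a set meets every conflict, then the partitions coincide outside it and can be labeled identically there. Hence

$$e_o(h,c)=\inf\{D(Y): Y\text{ meets every conflict of }h\text{ and }c\}.\tag{1}$$

In particular, $e_o$ satisfies the triangle inequality.

A learner receives $n$ independent points from $D$ and the values of $\bar c$ on all their pairs, for an unknown $c\in\mathcal H$. It may be randomized and may output any partition. Let $n(\varepsilon)$ be the least $n$ for which some learner achieves $e_o\le\varepsilon$ with probability at least $\frac34$, for all $D$ and $c$. The family is *learnable* if $n(\varepsilon)<\infty$ for all $\varepsilon>0$.

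**Definition 1.** Conflicts $\{x_1,y_1\},\dots,\{x_k,y_k\}$ of $h$ and $c$ are *separated* if points of different pairs never share a class, in either partition. The *width* $w(h,c)$ is the supremum of such $k$. The *spread* $s(h,c)$ is the number of classes belonging to exactly one of $h,c$. The width $w$ and spread $s$ of $\mathcal H$ are the suprema of these quantities over $h,c\in\mathcal H$.

Let $G$ be the bipartite graph with the classes of $h$ on one side and those of $c$ on the other. Its edges are their nonempty intersections, which we call *cells*. Two points conflict iff their cells are distinct edges with a common vertex. Thus $w(h,c)$ is the largest number of vertex-disjoint two-edge paths in $G$. Shared classes correspond to the components consisting of a single edge. It follows that $3w\le s$, and that $s\le 2M$ if all members have at most $M$ classes.

### 2.2 The connection between the width and the two errors

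**Theorem 1.** *If $w(h,c)\le w<\infty$, then for every distribution*

$$e_o(h,c)\le\sqrt{6w\,e_{pr}(h,c)}.$$

*For every integer $1\le k\le w(h,c)$ there is a distribution with $e_o(h,c)=\sqrt{k\,e_{pr}(h,c)/2}=\frac12$.*

*Proof.* Fix a heaviest cell in each vertex $A$ of $G$, and let $\alpha(A)$ be the total mass of its other cells. We first show that a few classes account for the whole error.

**Lemma 1.** *There is a set $T'$ of vertices of $G$, at most $3w$ on each side, such that $e_o(h,c)\le\sum_{A\in T'}\alpha(A)$.*

*Proof.* Let $T$ be the vertex set of a maximal collection of disjoint two-edge paths. Then $|T|\le3w$, and all degrees in $G-T$ are at most one. Let $T'$ consist of both ends of the heaviest cell of each vertex of $T$.

At each vertex of $T'$, delete all cells except its heaviest. These vertices now have degree at most one. A surviving edge which touches $T$ has both ends in $T'$. So the surviving edges at a vertex outside $T'$ belong to $G-T$, and there is at most one of them. No conflict remains, and (1) applies. □

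The ordered conflicting pairs inside a class $A$ have mass

$$D(A)^2-\sum_{\text{cells }E\subseteq A}D(E)^2\ge D(A)\alpha(A)\ge\alpha(A)^2.$$

Each conflict lies inside exactly one vertex of $G$. By Lemma 1 and the Cauchy–Schwarz inequality,

$$e_{pr}\ge\sum_{A\in T'}\alpha(A)^2\ge \frac{e_o^2}{6w}.$$

For the second claim, let $D$ be uniform on the points of $k$ separated conflicts. Then $e_o=\frac12$ and $e_{pr}=\frac1{2k}$. □

### 2.3 The connection between the width and sample complexity

Thm. 1 and the usual VC bound show that $\tilde O(dw/\varepsilon^2)$ independent pairs suffice. A learner that uses all pairs in its sample does much better.

**Theorem 2.** *Let $d,w<\infty$, let $\varepsilon,\delta\in(0,1)$, and put $t=d\ln(2dw/\varepsilon)+\ln(1/\delta)$. There is an absolute constant $C$ such that if*

$$n\ge C\,\frac{t+\sqrt{tw}}{\varepsilon},$$

*then with probability at least $1-\delta$, every $h\in\mathcal H$ consistent with the constraints has $e_o(h,c)\le\varepsilon$.*

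*Proof.* We combine the double sample method of [17] with a birthday estimate. A *Poisson sample of mean $m$* consists of a Poisson$(m)$ number of independent draws. Conflicts in a sample are *disjoint* if they use different draws.

**Lemma 2.** *Suppose that $e_o(h,c)\ge\varepsilon$ and*

$$r:=\frac{(m\varepsilon)^2}{24(m\varepsilon+12w)}\ge4.$$

*With probability at least $\frac12$, a Poisson sample of mean $m$ contains at least $r$ disjoint conflicts.*

*Proof.* By Lemma 1, one of the two partitions has at most $3w$ classes whose values of $\alpha$ are positive and sum to at least $\varepsilon/2$. List the cells of positive mass in the $i$-th such class by decreasing mass. Let $A_i$ be the union of those in odd positions, and $B_i$ the union of those in even positions.

All these sets are disjoint, and each pair in $A_i\times B_i$ is a conflict. The mass $q_i=D(B_i)$ is at most $D(A_i)$, and at least half the value of $\alpha$ for that class. So $q=\sum_i q_i\ge\varepsilon/4$.

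Put $k_i=\lceil mq_i\rceil$ and $\lambda_i=mq_i/k_i\le1$. Distribute the draws from $B_i$ at random among $k_i$ bins. Do the same for $A_i$, after discarding draws at random to equalize the means. All bin counts are independent Poisson variables, with means $\lambda_i$.

Pair the bins of $A_i$ with those of $B_i$, and let $Z$ count the pairs in which both bins are occupied. The sample has at least $Z$ disjoint conflicts. Since $\sum_i k_i\le mq+3w$, Cauchy–Schwarz gives

$$\mathbb EZ=\sum_ik_i(1-e^{-\lambda_i})^2\ge\frac13\sum_ik_i\lambda_i^2\ge\frac{(mq)^2}{3(mq+3w)}\ge2r.$$

As $Z$ is a sum of independent indicators, Chebyshev's inequality gives $\Pr(Z<r)\le4/\mathbb EZ\le\frac12$. □

Let $\beta_n$ be the probability that some $h\in\mathcal H$ with $e_o(h,c)>\varepsilon$ is consistent with $n$ draws. It is nonincreasing in $n$, so we may take the least $n$ allowed by the theorem.

Let $S,S'$ be independent Poisson samples of mean $m=n/2$. Since $\Pr(|S|\le n)\ge\frac12$, such an $h$ exists for $S$ with probability at least $\beta_n/2$. Apply Lemma 2 to this $h$ and $S'$. With probability at least $\beta_n/4$, some member of $\mathcal H$ has no conflict with $c$ in $S$, but has at least $r$ disjoint conflicts in $S\cup S'$.

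Now condition on $S\cup S'$, and let $N$ be its size. Each draw belongs to $S$ independently with probability $\frac12$. By Sauer's lemma, $\mathcal H$ induces at most $(N+1)^{2d}$ partitions of the draws. One that has $r$ disjoint conflicts is consistent with $S$ with probability at most $(3/4)^r$.

The Poisson identity $\mathbb E[Nf(N)]=n\,\mathbb Ef(N+1)$ implies $\mathbb E(N+a)^j\le(n+a)\,\mathbb E(N+a+1)^{j-1}$ for $a\ge0$. Iterating it gives

$$\beta_n\le4(n+2d)^{2d}(3/4)^r.$$

For large $C$ we have $r\ge Ct/96\ge 4$. Using $d\ln t\le d\ln d+t$, we also have $2d\ln(n+2d)=O(t\ln C)$. Hence $\beta_n\le e^{-t}\le\delta$ when $C$ is large enough. □

Our lower bounds use a counting argument familiar from learning under a fixed distribution [4].

**Lemma 3.** *Fix $D$ and a list of $N$ targets in $\mathcal H$. Suppose that no partition is within $\varepsilon$ of more than $B$ of them. Suppose also that, with probability at least $\frac34$, they induce at most $Q$ partitions on a sample of size $n$. If $QB<N/2$, then $n(\varepsilon)>n$.*

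*Proof.* Choose the target uniformly. Fix such a sample and the learner's coins. At most $Q$ outputs are possible, and together they serve at most $QB$ targets. The overall success probability is at most $\frac14+QB/N<\frac34$. □

**Theorem 3.** *For every family and every $\varepsilon\le\frac1{16}$,*

$$n(\varepsilon)=\Omega\Big(\frac{d/\log(2d)+\sqrt w}{\varepsilon}\Big).$$

*If $d$ or $w$ is infinite, then so is $n(\varepsilon)$.*

*Proof.* Suppose that $h,c\in\mathcal H$ and $e_o(h,c)>2\varepsilon$. No output is good for both, so a successful learner needs a sample which contains a conflict with probability at least $\frac12$. Putting masses $3\varepsilon$ and $1-3\varepsilon$ on the two points of one conflict gives $n(\varepsilon)\ge1/(6\varepsilon)$. This covers bounded values of either parameter.

Take $k\ge2$ separated conflicts. Spread mass $5\varepsilon$ uniformly on the points of the first $k-1$, and put the rest on $x_k$. Then $e_o\ge5\varepsilon/2$. The sample contains a conflict with probability at most

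$$(k-1)\Big(\frac{5\varepsilon n}{2(k-1)}\Big)^2.$$

Hence $n(\varepsilon)\ge\sqrt{2(k-1)}/(5\varepsilon)$.

Next take $k\ge6$ shattered pairs, and $2^k$ targets realizing all patterns on them. Let $D_0$ pick a random one of these pairs and then a random endpoint. Let $D$ draw from $D_0$ with probability $16\varepsilon$, and otherwise return a fixed point.

A set meeting $j$ of the pairs has $D_0$-mass at least $j/(2k)$. By (1), a partition within $\varepsilon$ of a target conflicts with it on at most $k/8$ of the pairs. So we may take $B=\sum_{j\le k/8}\binom kj\le2^{0.55k}$.

Put $K=k/(4\log_2k)$. If $n\le K/(64\varepsilon)$, then with probability at least $\frac34$ the sample has at most $K+1$ distinct points. These admit at most $(K+1)^K\le2^{k/4}$ partitions. Lemma 3 completes the proof. □

**Corollary 1.** *The following are equivalent: $\mathcal H$ is learnable; $\mathcal H$ is learnable from constraints on independent pairs; $d$ and $w$ are finite.*

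Indeed, the third condition implies the second by Thm. 1. The second implies the first because a sample can be divided into pairs. The first implies the third by Thm. 3.

The two kinds of data differ in quantity, however. For $w\ge2$, under the distribution on separated conflicts used above, an independent pair is a conflict with probability $O(\varepsilon^2/w)$. So $\Omega(w/\varepsilon^2)$ pairs are needed. For bounded $d$ this is the square of the bound in Thm. 2, up to logarithms. This confirms the expectation in [2] that $n$ fully compared points can be worth much more than $n/2$ pairs.

For $d\ge w$, Thms. 2 and 3 agree up to logarithms. The upper bound is also attained for $d\le w$. To describe the example, fix disjoint pairs $\{x_i,y_i\}$. For a set $S$ of indices, let $h_S$ be the partition whose classes are the pairs with $i\in S$ and the singletons of all other points.

**Theorem 4.** *Let $d\ge9$ divide $w$. There is a family with these parameters such that $n(\varepsilon)\ge\sqrt{dw}/(64\varepsilon)$ for all $\varepsilon\le\frac1{16}$.*

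*Proof.* Divide $w$ pairs into $d$ equal blocks, and take all $h_S$ for which $S$ is a union of blocks. This family has dimension $d$ and width $w$. Give each paired point mass $8\varepsilon/w$, and put the remaining mass on one extra point.

A partition within $\varepsilon$ of $h_S$ is wrong on at most $w/8$ pairs. Its majority answers within blocks are therefore wrong on at most $d/4$ blocks, so $B\le2^{0.82d}$.

The expected number of pairs with both points in the sample is at most $64\varepsilon^2n^2/w$. If $n\le\sqrt{dw}/(64\varepsilon)$, then with probability at least $\frac34$ there are at most $d/16$ such pairs. Apply Lemma 3 with $Q=2^{d/16}$. □

### 2.4 The connection between coarse and fine accuracy

Let $n_0=n(\frac1{16})$. Thm. 3 gives $d=\tilde O(n_0)$ and $\sqrt w=O(n_0)$. Substituting in Thm. 2, we obtain:

**Corollary 2.** *Every family satisfies $n(\varepsilon)=\tilde O(n_0^{3/2}/\varepsilon)$.*

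Experience with boosting suggests that the exponent should be $1$. In fact the whole loss can occur in an arbitrarily short interval of accuracies.

**Theorem 5.** *Fix $0<\varepsilon_1<\varepsilon_2\le\frac14$. For every large $k$ there is a family of partitions of $2k^2$ points with*

$$n(\varepsilon_2)=O(k\log k)\qquad\text{and}\qquad n(\varepsilon_1)\ge\tfrac12k^{3/2}.$$

*The implied constant depends only on $\varepsilon_1,\varepsilon_2$.*

The proof is in Appendix A. The family consists of $2^k$ random partitions $h_S$. Under any distribution, only a few members merge an unusually large mass of rare points, and a coarse learner need only examine those. A fine learner must extract $\Omega(k)$ bits, and it receives a bit only when it sees both points of a pair.

**Corollary 3.** *Suppose that a parameter $\Phi(\mathcal H)$ satisfies*

$$\tilde\Omega(\Phi/\varepsilon)\le n(\varepsilon)\le\tilde O(\Phi^a/\varepsilon)$$

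*for all families and all $\varepsilon\le\frac1{16}$. Then $a\ge\frac32$. The parameter $\Phi=d+\sqrt w$ achieves $a=\frac32$.*

## 3 From exact constraints to arbitrary constraints

Let $P$ be any distribution on $X\times\mathbb N$. From independent draws $(x_i,y_i)$, the learner sees the points $x_i$ and which of the labels $y_i$ are equal.

For a collection $V$ of disjoint subsets of $X$, let $\nu(V)$ be the supremum of the weights of finite matchings between $V$ and $\mathbb N$, where the edge $(A,y)$ has weight $P(A\times\{y\})$. The error of a partition $h$ after the best renaming is $1-\nu(h)$.

Let $n_{ag}(\varepsilon)$ be the least sample size with which some learner, for every $P$, outputs with probability at least $\frac34$ a partition $f$ such that

$$\nu(f)\ge\sup_{h\in\mathcal H}\nu(h)-\varepsilon.$$

Clearly $n_{ag}(\varepsilon)\ge n(\varepsilon)$. Section 3.1 shows that finite $d$ and $s$ suffice, and Section 3.2 shows that they are necessary.

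### 3.1 Learning by empirical matching

Let $\hat\nu$ be defined like $\nu$, using the empirical distribution. It can be computed from the constraints. It need not approximate $\nu$, since small classes can always be matched well on a sample. We show that this bias is nearly the same for all members of the family.

**Theorem 6.** *Maximizing $\hat\nu$ over $\mathcal H$ gives*

$$n_{ag}(\varepsilon)=O\Big(\Big(\frac d{\varepsilon^2}+\frac s{\varepsilon^3}\Big)\log\frac{ds}{\varepsilon}\Big).$$

*Proof.* We start by limiting the influence of small classes. The left inequality below is Shapley's substitutability property [15].

**Lemma 4.** *Let $B,Z,L$ be disjoint collections of classes of a partition. If every class in $L$ has mass at most $\tau$, then*

$$0\le\nu(B\cup Z)+\nu(B\cup L)-\nu(B\cup Z\cup L)-\nu(B)\le|Z|\tau.$$

*Proof.* Two finite matchings together form alternating paths and cycles. Exchanging their edges on a component gives two matchings with the same total weight.

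First take matchings for $B\cup Z\cup L$ and for $B$. Vertices of $Z\cup L$ are touched only by the first matching, so they can only be ends of paths. A path between two classes has even length, so its end edges belong to different matchings. Hence no component meets both $Z$ and $L$. Exchanging on the components that meet $L$ produces matchings for $B\cup Z$ and $B\cup L$. This proves the left inequality.

Next take matchings for $B\cup Z$ and $B\cup L$, and exchange on the components that meet $Z$. Each is a path with one end in $Z$, and can meet $L$ only at its other end. After the exchange, delete from the first matching its at most $|Z|$ edges at $L$. We obtain matchings for $B$ and $B\cup Z\cup L$, and have lost weight at most $|Z|\tau$. □

Fix $h_0\in\mathcal H$ and $\tau=\varepsilon/(12s)$. Let $F$ be the set of classes of $h_0$ of mass greater than $\tau$, and call its other classes *light*. For $h\in\mathcal H$ define

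$$B=h\cap F,\quad L=(h\cap h_0)\setminus F,\quad Z=h\setminus h_0,\quad Z'=h_0\setminus h,\quad h^\circ=B\cup Z.$$

Write $g=\nu(B\cup L)-\nu(B)$. By Lemma 4,

$$\nu(h)-\nu(h^\circ)\in[g-|Z|\tau,\ g],\qquad \nu(h_0)-\nu(B\cup Z')\in[g-|Z'|\tau,\ g].$$

The collection $B\cup Z'$ consists of $F$ and at most $|Z'|$ light classes, so $0\le\nu(B\cup Z')-\nu(F)\le|Z'|\tau$. Since $|Z|+|Z'|\le s$,

$$\big|\,\nu(h)-\nu(h^\circ)-[\nu(h_0)-\nu(F)]\,\big|\le s\tau.\tag{2}$$

The term in brackets does not depend on $h$.

Pack the light classes greedily into at most $2/\tau+1$ groups, each of mass at most $\tau$. By Chernoff's bound, at the stated sample size all groups have empirical mass at most $2\tau$ with probability at least $\frac78$. In that case (2) also holds for $\hat\nu$, with the same $F$ and with bound $2s\tau$.

Each $h^\circ$ has at most $k=13s/\varepsilon$ classes. Consider the events $\bigcup_jA_j\times\{y_j\}$ formed from at most $k$ classes of a single member of $\mathcal H$. The trace of such an event on $N$ labeled points is determined by the induced partition and one point from each occupied set $A_j\times\{y_j\}$. So there are at most $(N+1)^{2d+k}$ traces.

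By the Vapnik–Chervonenkis inequality [17], all these events have empirical probability within $\varepsilon/4$ of their true probability, except with probability

$$4(2n+1)^{2d+k}e^{-n\varepsilon^2/128}\le\tfrac18.$$

Then $|\hat\nu(h^\circ)-\nu(h^\circ)|\le\varepsilon/4$ for all $h$. If $f$ maximizes $\hat\nu$, the two versions of (2) give, for every $h\in\mathcal H$,

$$\nu(h)-\nu(f)\le\hat\nu(h)-\hat\nu(f)+6s\tau+\frac\varepsilon2\le\varepsilon.\qquad\square$$

### 3.2 The necessity of bounded spread

**Theorem 7.** *For every family and every $\varepsilon\le\frac1{300}$,*

$$n_{ag}(\varepsilon)=\Omega\Big(\frac{s}{\varepsilon\log s}\Big).$$

*If $s$ is infinite, then so is $n_{ag}(\varepsilon)$.*

The proof is in Appendix B. It uses moment matching, as in the lower bounds for estimating the support size of a distribution [16, 18].

**Corollary 4.** *A family is agnostically learnable iff $d$ and $s$ are finite. For each fixed $\varepsilon\le\frac1{300}$, we have $n_{ag}(\varepsilon)=\tilde\Theta(d+s)$.*

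For example, let $\mathcal H$ consist of the partition of $\mathbb N$ into singletons and the partition with one class. Here $d=w=1$ and $s=\infty$, so the family is learnable but not agnostically learnable.

There is a gap on finite domains as well. For the two partitions of $2m$ points into singletons and into pairs, the sample complexity at a fixed small accuracy is $\tilde\Theta(\sqrt m)$ without noise, and $\tilde\Theta(m)$ in the agnostic case.

## 4 Concluding remarks

With boundedly many classes, a single condition decides three problems: learning the pair function from independent pairs, learning the partition, and learning the partition agnostically. Without this bound the three are distinct. They require, respectively, that $d$, $d+w$ and $d+s$ be finite. The product space reduction of [2] still learns every learnable family, though it can need quadratically more data than necessary.

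We have not determined the logarithmic factors, or the exact dependence of $n_{ag}$ on $\varepsilon$. All our results concern sample size, and we make no claim about running time.

## A Proof of Thm. 5

Put

$$p=\varepsilon_1+\varepsilon_2<\tfrac12,\quad \gamma=\frac{\varepsilon_2-\varepsilon_1}6,\quad m=k^2,\quad K=\Big\lceil\frac{2k}{\gamma^2}\Big\rceil,\quad B=\Big\lceil\frac{2\ln m}{\gamma^2}\Big\rceil.$$

Thus $\varepsilon_1=p/2-3\gamma$ and $\varepsilon_2=p/2+3\gamma$, and $K\le m$ for large $k$.

Choose a $2^k\times m$ matrix of independent Bernoulli$(p)$ entries, and regard its rows as subsets of $[m]=\{1,\dots,m\}$. As in the usual analysis of random codes, we need two properties:

- (a) No $B\times K$ submatrix has average entry at least $p+\gamma$.
- (b) No subset of $[m]$ is within Hamming distance $(p-\gamma)m$ of $B$ rows.

By Hoeffding's inequality, (a) fails with probability at most

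$$2^{kB}m^Ke^{-2\gamma^2BK}\le e^{-\gamma^2BK}.$$

Each entry differs from any prescribed bit with probability at least $p$. So (b) fails with probability at most $2^m2^{kB}e^{-2\gamma^2mB}$. Both bounds tend to zero, and we fix a matrix with both properties. Let $X$ consist of $m$ pairs $\{x_i,y_i\}$, and let $\mathcal H=\{h_S:S\text{ is a row}\}$.

**Accuracy $\varepsilon_1$.** Let $D$ be uniform. If a partition joins the two points of pair $i$ exactly for $i\in T$, then its distance from $h_S$ is at least $|T\triangle S|/(2m)$. By (b), it is within $\varepsilon_1$ of fewer than $B$ targets.

For $n\le k^{3/2}/2$, the expected number of pairs with both points sampled is at most $n^2/(4m)\le k/16$. With probability at least $\frac34$ there are at most $k/4$ of them. Lemma 3 applies with $Q=2^{k/4}$.

**Accuracy $\varepsilon_2$.** Let $D$ be arbitrary. Define weights

$$\mu_i=D(x_i)+D(y_i),\qquad\omega_i=\min(D(x_i),D(y_i))\le\mu_i/2.$$

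By (1), $e_o(h_S,h_T)=\omega(S\triangle T)$. The learner uses three independent samples.

- Draw $n_1=\lceil K\ln(20m)\rceil$ points. Let $R$ be the set of indices of pairs in which at least one point was seen.
- Draw $O(k/\gamma^2)$ points and estimate $\mu(S\setminus R)$ for every row $S$. Call $S$ a *candidate* if its estimate is at least $p+2\gamma$.
- Draw $n_3\ge20n_1/\gamma$ points. For $i\in R$, merge pair $i$ iff this sample shows it to be merged. Outside $R$, follow a candidate consistent with this sample if one exists, and otherwise merge nothing.

With probability at least $0.95$, every $i\notin R$ has $\mu_i\le1/K$. With probability at least $0.95$, all $2^k$ estimates are within $\gamma$ of the truth. Assume both events.

There are then fewer than $B$ candidates. Otherwise, take $B$ of them, and let $a_i$ be the fraction of these which contain $i$. We have $\sum_{i\notin R}\mu_ia_i\ge p+\gamma$. The weights in this sum are at most $1/K$ and total at most $1$. So the $K$ largest $a_i$ average at least $p+\gamma$, contradicting (a).

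The expected error on $R$ is at most

$$\sum_{i\in R}2\omega_ie^{-n_3\omega_i}\le\frac{|R|}{n_3}\le\frac\gamma{20}.$$

So this error is at most $\gamma$ with probability at least $0.95$.

Apply Thm. 2 to the family formed by the candidates and the target. Its dimension is at most $\log_2B$ and its width is at most $k^2$. Hence, for a suitable $n_3=O(k\log k)$, with probability at least $0.95$ every consistent candidate is within $\gamma$ of the target.

If a consistent candidate exists, the total error is at most $2\gamma\le\varepsilon_2$. If none exists, the target row $S$ is not a candidate, so $\mu(S\setminus R)<p+3\gamma$. The total error is then at most $\gamma+(p+3\gamma)/2\le\varepsilon_2$. The learner succeeds with probability at least $0.8$ and uses $O(k\log k)$ points. □

## B Proof of Thm. 7

We first find a simple configuration on which two members differ. We then place on it two random distributions which the learner cannot tell apart, but which favor different members. By Thm. 3 we may assume that $s$ is large.

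**Lemma 5.** *Let $k\le s(h,c)$ be finite. After possibly exchanging $h$ and $c$, there is a finite set of at least $k/16$ points which $c$ splits into singletons and $h$ splits into groups of size at least two.*

*Proof.* Remove the shared classes from $G$. At least $k$ vertices remain, and every component has at least three. We claim that there are vertex-disjoint stars, each with at least two edges, which have at least $k/8$ edges in total.

This is clear if there are at least $k/12$ disjoint two-edge paths. Otherwise a maximal collection of such paths has a vertex set $T$ with $|T|<k/4$. The components of $G-T$ have at most two vertices. So there are at least $3k/8$ of them, and each is adjacent to $T$. Choose $\lceil3k/8\rceil$ components and one edge from each to $T$. These edges form disjoint stars centered in $T$. Discarding the stars with one edge loses fewer than $k/4$ edges, which proves the claim.

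At least half the edges belong to stars centered on the same side, say that of $h$. Take one point from each of these cells. □

The next lemma is an explicit version of the kind of prior used in [18].

**Lemma 6.** *For every integer $L\ge2$ there is a random pair $(\lambda,\sigma)\in[0,L^2]\times\{\pm1\}$ with*

$$\mathbb E\lambda=1,\qquad\mathbb E\lambda^2\le2L,\qquad\mathbb E\sigma\lambda\ge\tfrac15,\qquad\mathbb E\sigma\lambda^r=0\quad(2\le r\le L+1).$$

*Proof.* Let $1=z_0<\dots<z_L=L^2$ be the extreme points of the Chebyshev polynomial $T_L$, moved affinely to $[1,L^2]$. Let $\ell_j$ be the value at $0$ of the $j$-th Lagrange basis polynomial. Then $\sum_j\ell_j=1$, and $\sum_j\ell_jz_j^r=0$ for $1\le r\le L$.

The barycentric weights of these nodes are proportional to $(-1)^j$, halved at the two ends [5]. Hence $\ell_j$ has sign $(-1)^j$, and $\sum_j|\ell_j|z_j=2L\ell_0$. Interpolating the Chebyshev polynomial gives

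$$A:=\sum_j|\ell_j|=T_L\Big(\frac{L^2+1}{L^2-1}\Big)=\cosh\Big(L\ln\frac{L+1}{L-1}\Big)\le\cosh(2\ln3)<5.$$

Let $(\lambda,\sigma)=(z_j,(-1)^j)$ with probability $|\ell_j|/(Az_j)$, and let it be $(0,1)$ with the remaining probability. The four claims follow from these identities. □

**The distributions.** Take $h,c\in\mathcal H$ and the groups of Lemma 5. In each group call one point the *anchor* and the others *probes*. Let the probes be $x_1,\dots,x_m$, so $m\ge k/32$. Each group has its own *group label*, and each probe has two *private labels*. Set

$$L=\lceil2\ln m\rceil,\qquad\rho=\frac1{1000L},\qquad\beta=\frac{0.012}{\varepsilon}-3.6\ge0.$$

All $o(\cdot)$ terms below refer to $m\to\infty$, and are uniform in $\varepsilon$.

In world $b\in\{\pm1\}$, let the $(\lambda_i,\sigma_i)$ be independent copies of $(\lambda,b\sigma)$. Probe $i$ contributes two parts to a measure on $X\times\mathbb N$:

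- The *fixed part* puts mass $\frac34$ on $x_i$ and mass $\frac34$ on its anchor, both with the group label.
- The *hidden part* puts mass $\lambda_i$ on the anchor with the group label, and mass $\lambda_i$ on $x_i$. The latter mass has one private label if $\sigma_i=1$, and is divided equally between the two if $\sigma_i=-1$.

Add a further mass $\beta m$ on one anchor, with its group label. The total mass is

$$W=(1.5+\beta)m+2\sum_i\lambda_i.$$

Let $P$ be the normalized measure. By Chebyshev's inequality, $W\le(3.6+\beta)m=0.012\,m/\varepsilon$ with probability $1-o(1)$. Always $W\ge(1.5+\beta)m\ge m/(200\varepsilon)$.

**The value of a partition.** Let $a$ be the total mass of the anchors. Let $v_i=\lambda_i(3+\sigma_i)/4$, the largest mass of a private label at $x_i$. Then

$$W\nu(h)\ge a+\tfrac34m,\qquad W\nu(c)\ge a+\sum_iv_i.$$

For an arbitrary partition $f$, let $u_i$ indicate that $f$ joins $x_i$ to its anchor. We claim that

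$$W\nu(f)\le a+\sum_i\big[\tfrac34u_i+v_i(1-u_i)\big].$$

To see this, fix a labeling of $f$ and a group. If the anchor receives the group label, then the probes joined to it earn $\frac34$ each. The others cannot receive that label, and earn at most $v_i$. If the anchor receives another label, then it earns nothing. Its probes earn at most their total mass, which is at most the anchor's mass. This proves the claim.

So the excess error $\mathcal E$ of $f$ satisfies both

$$W\mathcal E\ge\sum_iu_i(v_i-\tfrac34)\qquad\text{and}\qquad W\mathcal E\ge\sum_i(1-u_i)(\tfrac34-v_i).\tag{3}$$

In world $b$, the mean of $v_i$ is $\bar v=\frac34+b\Delta$, where $\Delta=\frac14\mathbb E\sigma\lambda\ge\frac1{20}$.

**The worlds are indistinguishable.** Suppose a learner uses $n\le\rho m/(400\varepsilon)$ draws. Take a Poisson sample of mean $\rho W\ge2n$ from $P$, and give the learner its first $n$ draws. With probability $1-o(1)$ there are enough draws. Otherwise let the output be a fixed partition.

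The number $N_i$ of draws from the hidden part of probe $i$ is Poisson with mean $2\rho\lambda_i$. Let $O_i$ record $N_i$, and also $\sigma_i$ if $N_i\ge2$. When $N_i\le1$, the sign $\sigma_i$ has no effect on which labels are equal. The learner's input can therefore be generated from $O=(O_1,\dots,O_m)$ and independent coins, by the same rule in both worlds.

Put $\theta=2\rho\lambda\le L/500$. Expanding $e^{-\theta}$ and using Lemma 6, the total variation distance between the two laws of $O_i$ is

$$\sum_{j\ge2}\frac{|\mathbb E\,\sigma e^{-\theta}\theta^j|}{j!}\le\sum_{r\ge2}\frac{2^r|\mathbb E\,\sigma\theta^r|}{r!}\le\sum_{r\ge L+2}\frac{(L/250)^r}{r!}\le e^{-L}\le\frac1{m^2}.$$

The two laws of $O$ are thus within $1/m$. Hence at least one of the following events has probability at least $\frac12-o(1)$:

$$\sum_iu_i\ge\frac m2\ \text{ in world }+1,\qquad\quad\sum_i(1-u_i)\ge\frac m2\ \text{ in world }-1.\tag{4}$$

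**The learner knows little about individual probes.** Work in that world, and let $g_i=\mathbb E[v_i\mid O_i]$. The variable $g_i-\bar v$ has mean zero and is constant on $\{N_i=0\}$. Since $v_i\le\lambda_i$ and $\bar v\le1$,

$$\mathbb E|g_i-\bar v|\le2\,\mathbb E\big[|g_i-\bar v|\,1_{N_i\ge1}\big]\le2\,\mathbb E[(\lambda+1)\,2\rho\lambda]\le4\rho(2L+1)\le\frac1{100}.$$

These variables are independent, with second moments at most $2L$. So $\sum_i|g_i-\bar v|\le m/100+o(m)$ with probability $1-o(1)$.

Given $O$ and the coins, the $u_i$ are fixed, while the $v_i-g_i$ are independent and centered. Hence $\sum_iu_i(v_i-g_i)$ and $\sum_i(1-u_i)(v_i-g_i)$ have second moments at most $2Lm$. Both are $o(m)$ with probability $1-o(1)$.

We may therefore replace each $v_i$ by $\bar v$ in (3), at a total cost of $m/100+o(m)$. By (4), with probability at least $\frac12-o(1)$,

$$W\mathcal E\ge\frac m{40}-\frac m{100}-o(m)>0.012\,m\ge\varepsilon W.$$

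For large $m$, some fixed $P$ therefore makes the learner fail with probability greater than $\frac14$. Thus

$$n_{ag}(\varepsilon)>\frac{\rho m}{400\varepsilon}=\Omega\Big(\frac{k}{\varepsilon\log k}\Big)$$

for every sufficiently large integer $k\le s$. □
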